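# Sobolev stability in the presence of degeneracy and error estimates in optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the active constraint gradients are dependent, the solution to a smooth parametric optimization problem need not be Lipschitz in the parameter. We show that it has a square integrable derivative if the multipliers are bounded and a strong second-order condition holds. No constraint qualification is needed. Conversely, every curve with a square integrable derivative is the solution path of a semi-infinite quadratic program. Optimal controls have the same regularity, without any independence assumption on the state or mixed constraints, if the multipliers are bounded and the Hamiltonian grows quadratically in the control. Suppose in addition that there are no mixed constraints, the control set is convex, and the penalized cost grows quadratically. Then piecewise constant controls with a second-order integrator converge at the optimal rate $O(h)$ in $L^2$, provided the constraints are relaxed by $O(h^2)$ or a Slater condition holds. Under the same assumptions, Euler's method can fail to have any order above $1/2$.

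**Key words.** stability analysis – degenerate optimization – Sobolev regularity – state constraints – optimal control – error estimation

## 1. Introduction

We study how the solution to

$$\text{minimize}\quad f(z,p)\quad\text{subject to}\quad g(z,p)\le 0,\quad e(z,p)=0,\quad z\in\mathbf R^n, \tag{1}$$

varies with $p\in\mathbf R^d$ when the active constraint gradients may be dependent. Hager and Gowda [15] proved an error estimate at a fixed solution without any constraint qualification. Their analysis rests on quadratic programs with fixed constraint matrices. For such programs one upper Lipschitz constant serves at every point, so pointwise estimates can be chained along a segment [15, Lemma 3].

This argument breaks down when the matrices move. Robinson [19] gave a strongly convex quadratic program that satisfies the Mangasarian-Fromovitz constraint qualification (MFCQ) and whose solution is not Lipschitz in the parameter. Under the MFCQ and the strong second-order condition, the solution is continuous (Kojima [16]) and Hölder continuous with exponent $1/2$ (Gfrerer [12]; also see [13]). Liu [17] and Ralph and Dempe [18] recover Lipschitz continuity by adding a constant rank assumption. In a convex setting, Ross and Witt Nyström [20] prove differentiability almost everywhere. Without the rank assumption, these results do not tell us whether a solution path has finite length.

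We show that the correct replacement for Lipschitz continuity is membership in the Sobolev space $H^1$. We assume bounded multipliers and the strong second-order condition, but no constraint qualification. For strongly convex problems the bound is explicit, and it involves no Hoffman constant, no dimension, and no count of the constraints. Our second-order condition is stronger than the one in [15], and an example shows that the weaker one does not suffice.

The same question is basic in optimal control, where time is the parameter. Hager [14] proved that optimal controls are Lipschitz under an independence condition on the active constraints. Later regularity results use positive independence or inward pointing conditions [1, 10], or independence conditions adapted to the order of each constraint [2]. For pure state constraints and a strongly convex Hamiltonian, the control is known to be continuous and of bounded variation without independence (see [4]). We prove that it lies in $H^1$ whenever the Hamiltonian grows quadratically in the control. The multiplier for the state constraints can be any finite measure, and mixed constraints are allowed if their multiplier is bounded. Nothing is assumed about independence, the order of the constraints, or the contact set.

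Independence is also assumed in the $O(h)$ estimates for Euler's method of Dontchev and Hager [7] and Bonnans and Festa [3]. We show that it cannot be dropped there, since the order can fall to $1/2$. On the other hand, our regularity theorem restores the rate $O(h)$ for the same piecewise constant controls when the dynamics are integrated to second order. This estimate is for problems with state constraints, a convex control set, and quadratic growth. It requires either an $O(h^2)$ relaxation of the constraints or a Slater condition.

Our approach adapts the difference quotient method for obstacle problems (see Frehse [9]). The passage from regularity to error estimates follows the energy arguments of Falk [8]; Casas, Mateos, and Vexler [5] carry out a related program for elliptic control problems. The point here is that the multipliers, which can oscillate wildly, are removed from the differences by a summation by parts. We never solve for them, so we need no independence. The last section shows that the regularity and the rates are tight.

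## 2. Local uniqueness and Sobolev stability

With $\Lambda=(\lambda,\mu)$ and $\mathcal L(z,\Lambda,p)=f(z,p)+\lambda^{\mathsf T}g(z,p)+\mu^{\mathsf T}e(z,p)$, the first-order conditions for (1) are

$$\nabla_z\mathcal L=0,\quad e=0,\quad g\le0,\quad\lambda\ge0,\quad\lambda^{\mathsf T}g=0. \tag{2}$$

The letter $\beta$ stands for a positive constant that may change from line to line. Our stability results follow from the inequality

$$\alpha\|z_1-z_0\|^2\le (w_1-w_0)^{\mathsf T}(p_1-p_0)+\gamma\|p_1-p_0\|^2, \tag{3}$$

in which $z_i$ is the solution for $p_i$ and $w_i$ is the gradient of the Lagrangian with respect to the parameter. We first establish it near a solution of (1).

**Lemma 1.** *Suppose that $f$, $g$, and $e$ are twice continuously differentiable near $(z_*,p_*)$, and that $\mathcal M_0$ is a nonempty compact set of multipliers satisfying (2) at this point. For each $\Lambda\in\mathcal M_0$, assume that*

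$$\xi^{\mathsf T}\nabla_z^2\mathcal L(z_*,\Lambda,p_*)\xi>0 \tag{4}$$

*whenever $\xi\ne0$, $\nabla_ze(z_*,p_*)\xi=0$, and $\nabla_zg_+(z_*,p_*)\xi=0$, where $g_+$ consists of the $g_i$ with $\lambda_i>0$. Then there exist $\alpha,\gamma>0$ and a neighborhood $\mathcal N$ of $\{z_*\}\times\mathcal M_0\times\{p_*\}$, on which $\nabla_p\mathcal L$ is bounded, such that any two solutions $(z_i,\Lambda_i,p_i)\in\mathcal N$ of (2) satisfy (3) with $w_i=\nabla_p\mathcal L(z_i,\Lambda_i,p_i)$.*

*Proof.* Write $X=(z,p)$ and fix $\Lambda_*\in\mathcal M_0$. Let $c=(g_+,e)$, $B=\nabla c(X_*)$, and $Q=\nabla_X^2\mathcal L(X_*,\Lambda_*)$. By (4), $Q$ is positive definite on the subspace of those $Y=(\xi,\pi)$ with $BY=0$ and $\pi=0$. Hence (see [6]) there exist $a,\rho>0$ with

$$Y^{\mathsf T}QY+\rho(\|BY\|^2+\|\pi\|^2)\ge4a\|Y\|^2\quad\text{for all }Y. \tag{5}$$

Let $(X_0,\Lambda_0)$ be a solution of (2) near $(X_*,\Lambda_*)$, let $X_1$ be any feasible pair near $X_*$, and put $Y=(\xi,\pi)=X_1-X_0$. The components of $\lambda_0$ associated with $g_+$ exceed a fixed $\kappa>0$, so $c(X_0)=0$. Also, $\mathcal L(X_0,\Lambda_0)=f(X_0)$ and $\nabla_X\mathcal L(X_0,\Lambda_0)=(0,w_0)$. For small enough neighborhoods, Taylor's theorem gives

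$$\mathcal L(X_1,\Lambda_0)\ge f(X_0)+w_0^{\mathsf T}\pi+\tfrac12Y^{\mathsf T}QY-\tfrac a2\|Y\|^2,\qquad \tfrac\rho2\|c(X_1)\|^2\ge\tfrac\rho2\|BY\|^2-\tfrac a2\|Y\|^2 .$$

Since $X_1$ is feasible and $c(X_1)$ is small,

$$f(X_1)-\mathcal L(X_1,\Lambda_0)=-\lambda_0^{\mathsf T}g(X_1)\ge\kappa\|c(X_1)\|\ge\tfrac\rho2\|c(X_1)\|^2 .$$

These three inequalities and (5) yield

$$f(X_1)\ge f(X_0)+w_0^{\mathsf T}\pi+a\|\xi\|^2-\tfrac\rho2\|\pi\|^2. \tag{6}$$

Cover $\mathcal M_0$ by finitely many of the multiplier neighborhoods obtained in this way. Intersect the corresponding neighborhoods of $X_*$, and take the smallest $a$ and the largest $\rho$. Then (6) holds for any two solutions of (2) in the resulting set $\mathcal N$, even if their multipliers are far apart. Adding (6) to the same inequality with the indices exchanged gives (3) with $\alpha=2a$ and $\gamma=\rho$. □

For problems with a saddle point, (3) holds globally with explicit constants.

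**Lemma 2.** *Let $Z$ be a subset of a Hilbert space, let $\mathcal M$ be any set, and let $P\subset\mathbf R^d$ be open and convex. Suppose that $S:Z\times\mathcal M\times P\to\mathbf R$ is differentiable in $p$, with*

$$\|\nabla_pS(z,\lambda,p)-\nabla_pS(z',\lambda,p')\|\le L(\|z-z'\|+\|p-p'\|)$$

*for all arguments. Suppose that $\alpha>0$ and that, for $i=0,1$ and all $(z,\lambda)\in Z\times\mathcal M$,*

$$S(z_i,\lambda,p_i)\le S(z_i,\lambda_i,p_i)\le S(z,\lambda_i,p_i)-\alpha\|z-z_i\|^2. \tag{7}$$

*Then (3) holds with $w_i=\nabla_pS(z_i,\lambda_i,p_i)$ and $\gamma=L+L^2/\alpha$.*

*Proof.* Put $\xi=z_1-z_0$, $\pi=p_1-p_0$, and $v_i=S(z_i,\lambda_i,p_i)$. Using the first inequality in (7), an expansion in $p$, and then the second inequality, we obtain

$$\begin{aligned}v_1\ge S(z_1,\lambda_0,p_1)&\ge S(z_1,\lambda_0,p_0)+w_0^{\mathsf T}\pi-L\|\xi\|\|\pi\|-\tfrac L2\|\pi\|^2\\&\ge v_0+\alpha\|\xi\|^2+w_0^{\mathsf T}\pi-L\|\xi\|\|\pi\|-\tfrac L2\|\pi\|^2 .\end{aligned}$$

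Exchange the indices, add, and use $2L\|\xi\|\|\pi\|\le\alpha\|\xi\|^2+(L^2/\alpha)\|\pi\|^2$. □

At a single pair of points, (3) gives only a Hölder estimate with exponent $1/2$. Along a curve, however, its first-order terms telescope. The set $D$ below is arbitrary, since a degenerate problem can be infeasible for some parameters.

**Theorem 1.** *Suppose that $z(p)$ and $w(p)$ are defined for $p\in D\subset\mathbf R^d$, that $\|w(p)\|\le W$, and that (3) holds for each pair of points of $D$. Let $p:[0,T]\to\mathbf R^d$ be twice continuously differentiable. Then for all $t_0<\dots<t_N$ with $p(t_k)\in D$, we have*

$$\alpha\sum_{k=1}^N\frac{\|z(p(t_k))-z(p(t_{k-1}))\|^2}{t_k-t_{k-1}}\le W\Big(2\max\|\dot p\|+\int_0^T\|\ddot p\|\,dt\Big)+\gamma\int_0^T\|\dot p\|^2dt. \tag{8}$$

*If the whole curve lies in $D$, then $z\circ p\in H^1(0,T)$, and the right side of (8) bounds $\alpha\int_0^T\|(z\circ p)'\|^2dt$. If $D$ is bounded, open, and convex, then $z\in H^1(D)$.*

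*Proof.* Let $w_k=w(p(t_k))$ and $d_k=(p(t_k)-p(t_{k-1}))/(t_k-t_{k-1})$. By (3), the left side of (8) is at most

$$\sum_{k=1}^N(w_k-w_{k-1})^{\mathsf T}d_k+\gamma\sum_{k=1}^N(t_k-t_{k-1})\|d_k\|^2 .$$

The second sum is at most $\int\|\dot p\|^2$ by the Schwarz inequality. The first equals

$$w_N^{\mathsf T}d_N-w_0^{\mathsf T}d_1-\sum_{k=1}^{N-1}w_k^{\mathsf T}(d_{k+1}-d_k).$$

Now $d_{k+1}-d_k=\int\phi_k\ddot p$, where $\phi_k$ is the hat function supported on $[t_{k-1},t_{k+1}]$ with $\phi_k(t_k)=1$. Since $\phi_k\ge0$ and $\sum\phi_k\le1$, (8) follows.

By (3), $z$ is continuous, and it is bounded on bounded sets. If the curve lies in $D$, the piecewise linear interpolants of $z\circ p$ on uniform meshes converge uniformly, and by (8) they are bounded in $H^1$. Weak compactness and lower semicontinuity of the norm give the second assertion.

For the last assertion, take $p$ to be a unit speed segment in $D$ parallel to the $i$-th axis. On each such segment $z$ is absolutely continuous and $\alpha\int\|\partial_iz\|^2\le2W+\gamma\operatorname{diam}D$. By Fubini's theorem, $\partial_iz\in L^2(D)$. □

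**Corollary 1.** *Under the assumptions of Lemma 1, let $D$ be the set of $p$ for which (2) has a solution $(z,\Lambda,p)\in\mathcal N$. Then $z=z(p)$ is unique, and Theorem 1 applies to it. If the MFCQ holds at $(z_*,p_*)$ and (4) holds for every multiplier, then $z(\cdot)$ is defined and of class $H^1$ on a ball around $p_*$.*

*Proof.* Uniqueness is (3) with $p_0=p_1$, and $w(p)$ is obtained by choosing any multiplier with $(z(p),\Lambda,p)\in\mathcal N$. Under the MFCQ the set of all multipliers is compact [11], and we take it for $\mathcal M_0$. By [16, 19], for $p$ near $p_*$ there is a solution $(z,\Lambda)$ of (2) whose distance to $\{z_*\}\times\mathcal M_0$ tends to zero as $p\to p_*$. Thus $D$ contains a ball around $p_*$. □

Lemma 2 covers convex conic programs in Hilbert space. Consider the minimization of $f(z,p)$ over a convex set $Z$ subject to $g(z,p)\in K$, where $K$ is a closed convex cone. Assume that $f(\cdot,p)-\alpha\|\cdot\|^2$ is convex, that $\langle\lambda,g(\cdot,p)\rangle$ is convex for $\lambda$ in the polar cone, and that for each $p\in D$ there is a solution with a multiplier of norm at most $R$. Then (7) holds for the Lagrangian, with $\mathcal M$ the part of the polar cone in the ball of radius $R$. If $M$ is both a bound and a Lipschitz constant for $\nabla_pf$ and $\nabla_pg$, we can take $L=W=(1+R)M$. Hence the constants in (8) depend only on $\alpha$, $R$, and $M$.

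## 3. Regularity of optimal controls

Let us now consider a control system on $[0,1]$, with new meanings for $f$ and $g$:

$$\dot x=f(t,x,u),\qquad u\in U,\qquad c(t,x,u)\in C,\qquad g(t,x)\in K. \tag{9}$$

All spaces are finite dimensional. The set $U$ is arbitrary, $C$ and $K$ are closed and convex, and $f$, $c$, and $g$ have locally Lipschitz first derivatives. An integral cost is treated as an extra state. Endpoint costs and constraints play no role in this section.

Let $H(t,x,u,\psi,\lambda)=\psi^{\mathsf T}f(t,x,u)+\lambda^{\mathsf T}c(t,x,u)$, and let $N_C$ and $N_K$ denote normal cones. Consider a solution of (9) with $x$ Lipschitz and $u\in L^\infty$. Its *multipliers* consist of:

- a function $\lambda\in L^\infty$ with $\lambda(t)\in N_C(c(t,x(t),u(t)))$ almost everywhere;
- a finite Borel measure $m\ge0$ and a Borel function $\nu$, with $\|\nu\|\le1$ and $\nu(t)\in N_K(g(t,x(t)))$ for $m$-almost every $t$;
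- a function $\psi$ of bounded variation such that, for $0<s<t<1$,

$$\psi(s)-\psi(t)=\int_s^t\nabla_xH\,d\tau+\int_{(s,t]}\nabla_xg^{\mathsf T}\nu\,dm . \tag{10}$$

**Theorem 2.** *Suppose that $(x,u)$ has multipliers and that there exists $\alpha>0$ such that, for almost every $t$,*

$$H(t,x(t),v,\psi(t),\lambda(t))\ge H(t,x(t),u(t),\psi(t),\lambda(t))+\alpha\|v-u(t)\|^2\quad\text{for all }v\in U. \tag{11}$$

*Then $u\in H^1(0,1)$. The norm of $\dot u$ in $L^2$ has a bound that depends only on $\alpha$, the mass of $m$, bounds for $x$, $u$, $\psi$, and $\lambda$, and local bounds and Lipschitz constants for $f$, $c$, $g$, and their first derivatives.*

Condition (11) follows from the normal minimum principle when the dynamics are affine in $u$, the cost integrand is strongly convex in $u$, $U$ is convex, and the mixed constraints are inequalities convex in $u$.

*Proof.* In this proof $\beta$ depends only on the quantities just listed. Put $X(t)=(t,x(t))$ and $G(t)=g(X(t))$, and define

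$$H_t(X,v)=H(X,v,\psi(t),\lambda(t)),\qquad w(t)=\nabla_XH_t(X(t),u(t)).$$

The function $w$ is bounded and measurable. For a small $h>0$ let $t=s+h$, and let $\Delta$ denote the value at $t$ minus the value at $s$. The pointwise estimates below hold for almost every $s$. By (9),

$$\|\Delta X\|\le\beta h,\qquad\|\Delta\dot x\|+\|\Delta\dot G\|\le\beta(h+\|\Delta u\|). \tag{12}$$

Apply (11) at $t$ with $v=u(s)$, and at $s$ with $v=u(t)$. After expanding in $X$, we have

$$\begin{aligned}H_t(X(s),u(s))-H_t(X(t),u(t))&\ge\alpha\|\Delta u\|^2-w(t)^{\mathsf T}\Delta X-\beta h(h+\|\Delta u\|),\\H_s(X(t),u(t))-H_s(X(s),u(s))&\ge\alpha\|\Delta u\|^2+w(s)^{\mathsf T}\Delta X-\beta h(h+\|\Delta u\|).\end{aligned}$$

The left sides add up to $-\Delta\psi^{\mathsf T}\Delta\dot x-\Delta\lambda^{\mathsf T}\Delta c$, and $\Delta\lambda^{\mathsf T}\Delta c\ge0$ since $N_C$ is monotone. We substitute (10) for $-\Delta\psi$. For $\tau\in(s,t]$, the vector $\nabla_xg(X(\tau))\Delta\dot x$ differs from $\Delta\dot G$ by at most $\beta h$. Hence

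$$2\alpha\|\Delta u\|^2\le\int_{(s,s+h]}\nu(\tau)^{\mathsf T}\Delta\dot G(s)\,dm(\tau)+\Delta w^{\mathsf T}\Delta X+\beta h\big(h+\|\Delta u\|+m((s,s+h])\big). \tag{13}$$

Choose $0<a<b<1$ at which the distribution function of $m$ has a finite derivative. Almost every point has this property. We integrate (13) over $s\in[a,b-h]$, and we write $E$ for the norm of $\Delta u$ in $L^2(a,b-h)$. Since $\int m((s,s+h])\,ds\le\beta h$, the last term of (13) contributes at most $\beta(h^2+hE)$.

In the second term we shift the variable of integration. Two end intervals of length $h$ contribute at most $\beta h^2$, and what remains is

$$-\int_{a+h}^{b-h}w(s)^{\mathsf T}\big(\Delta X(s)-\Delta X(s-h)\big)ds=-\int_{a+h}^{b-h}w(s)^{\mathsf T}\int_{s-h}^s\Delta\dot X(r)\,dr\,ds .$$

By (12), this is at most $\beta(h^2+hE)$.

In the first term we exchange the order of integration. For $\tau\in[a+h,b-h]$, the integral with respect to $s$ is

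$$\nu(\tau)^{\mathsf T}\int_{\tau-h}^{\tau}\Delta\dot G(s)\,ds=\nu(\tau)^{\mathsf T}\big(G(\tau+h)-G(\tau)\big)+\nu(\tau)^{\mathsf T}\big(G(\tau-h)-G(\tau)\big).$$

This is nonpositive for $m$-almost every $\tau$, because $G(\tau\pm h)\in K$ and $\nu(\tau)\in N_K(G(\tau))$. The remaining $\tau$ lie in $(a,a+h)\cup(b-h,b]$. By the choice of $a$ and $b$, this set has $m$-measure at most $\theta h$, where $\theta$ depends on $a$ and $b$ but not on $h$. For each such $\tau$, the variable $s$ ranges over an interval of length at most $h$, so the inner integral is at most $\beta(h^2+\sqrt h\,E)$ by (12). These $\tau$ therefore contribute at most $\beta\theta(h^3+h^{3/2}E)$, which is at most $h^2+hE$ once $h$ is small.

Altogether, $2\alpha E^2\le\beta(h^2+hE)$. Thus $E\le\beta h$ for all small $h$, with $\beta$ independent of $a$ and $b$. By the difference quotient characterization of $H^1$, we have $u\in H^1(a,b)$ and $\|\dot u\|_{L^2(a,b)}\le\beta$. Now let $a\to0$ and $b\to1$. □

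## 4. Error estimates

We apply Theorem 2 to the problem

$$\text{minimize}\ \ \varphi(x(1))\quad\text{subject to}\quad\dot x=f(t,x,u),\ \ x(0)=x_0,\ \ u\in U,\ \ g(t,x)\in K,\ \ x(1)\in\mathcal T. \tag{14}$$

Here $f$, $g$, and $K$ are as in Section 3, $U$ is closed and convex, $\mathcal T$ is closed, and $\varphi$ is locally Lipschitz.

Let $(x_*,u_*)$ be feasible with $u_*\in L^\infty$. Let $\mathcal U$ be the set of controls with values in $U$ and $\|u-u_*\|_{L^\infty}\le\delta$. We take $\delta>0$ small enough that the associated states $x[u]$ exist and are uniformly bounded. Define

$$J(u)=\varphi(x[u](1)),\qquad V(u)=\max_t\operatorname{dist}(g(t,x[u](t)),K)+\operatorname{dist}(x[u](1),\mathcal T).$$

Our growth assumption is that, for some $\rho,\alpha>0$,

$$J(u)+\rho V(u)\ge J(u_*)+\alpha\|u-u_*\|_{L^2}^2\quad\text{for all }u\in\mathcal U. \tag{15}$$

When the data are twice continuously differentiable and the second variation is coercive, as in [7], (15) follows for small $\delta$ from a Taylor expansion of the Lagrangian.

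Let $h=1/N$ and $t_k=kh$, and let $\mathcal U_h$ consist of the controls in $\mathcal U$ that are constant on each mesh interval. An integrator assigns to a piecewise constant control the states $x_0,\dots,x_N$, which we assume depend continuously on the control. We say that it is of *second order* if

$$\max_k\|x_k-x[u](t_k)\|\le\beta h^2\quad\text{for all }u\in\mathcal U_h. \tag{16}$$

Any Runge-Kutta method of order at least two has this property for small $h$. Without a constraint qualification the discrete constraints can be inconsistent, so we allow a tolerance. The discrete problem is to minimize $\varphi(x_N)$ over piecewise constant controls with values in $U$, subject to

$$\operatorname{dist}(g(t_k,x_k),K)\le\kappa h^2\quad(0\le k\le N),\qquad\operatorname{dist}(x_N,\mathcal T)\le\kappa h^2. \tag{17}$$

We say that the *Slater condition* holds if $K$ is the nonpositive orthant, there is no terminal constraint, and some $v\in L^\infty$ with values in $U$ satisfies

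$$g(t,x_*)+\nabla_xg(t,x_*)y\le-\eta<0\quad\text{on }[0,1], \tag{18}$$

where $\dot y=\nabla_xf\,y+\nabla_uf\,(v-u_*)$ and $y(0)=0$, with the derivatives evaluated along $(x_*,u_*)$. This condition does not restrict the order of the constraints or require their independence.

**Theorem 3.** *Suppose that $(x_*,u_*)$ satisfies the assumptions of Theorem 2 and that (15) and (16) hold. Then there exists $\kappa_0$ such that, for each $\kappa\ge\kappa_0$ and all small $h$, the discrete problem has a minimizer over $\mathcal U_h$. Each such minimizer $u_h$ is a local minimizer of the discrete problem, and*

$$\|u_h-u_*\|_{L^2}+\max_k\|x_k-x_*(t_k)\|\le\beta h,\qquad\|u_h-u_*\|_{L^\infty}\le\beta\sqrt h,\qquad|\varphi(x_N)-J(u_*)|\le\beta h^2,$$

*with $\beta$ independent of $h$. Under the Slater condition, one can take $\kappa_0=0$.*

*Proof.* Let $\bar u$ be obtained by averaging $u_*$ over each mesh interval, and let $\sigma_k$ be the norm of $\bar u-u_*$ in $L^2(t_k,t_{k+1})$. Since $u_*\in H^1$ by Theorem 2,

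$$\sum_k\sigma_k^2\le\beta h^2,\qquad\|\bar u-u_*\|_{L^\infty}\le\beta\sqrt h. \tag{19}$$

As $U$ is closed and convex, $\bar u\in\mathcal U_h$ for small $h$. Put $d=x[\bar u]-x_*$. On $[t_k,t_{k+1}]$, Gronwall's inequality gives $\|d(t)\|\le\beta(\|d(t_k)\|+\sqrt h\,\sigma_k)$, and

$$\dot d=\nabla_uf(t_k,x_*(t_k),\bar u)(\bar u-u_*)+O\big(\|d\|+h\|\bar u-u_*\|+\|\bar u-u_*\|^2\big).$$

The first term has integral zero over the interval. Since $2h^{3/2}\sigma_k\le h^3+\sigma_k^2$, it follows that

$$\|d(t_{k+1})\|\le(1+\beta h)\|d(t_k)\|+\beta(h^3+\sigma_k^2).$$

With (19), this yields

$$\max_k\|x[\bar u](t_k)-x_*(t_k)\|\le\beta h^2. \tag{20}$$

By (16) and (20), $\bar u$ satisfies (17) when $\kappa$ is at least some $\kappa_0$, and its discrete cost is at most $J(u_*)+\beta h^2$.

Under the Slater condition we use $\tilde u=\bar u+\theta(\bar v-\bar u)$ instead, where $\bar v$ is the averaged $v$ and $\theta=\kappa_1h^2$. For fixed $\kappa_1$ and small $h$, we have $\tilde u\in\mathcal U_h$. As $h\to0$, $\bar u\to u_*$ uniformly, while $\bar v$ stays bounded and converges to $v$ in $L^1$. Hence $x[\tilde u]=x[\bar u]+\theta(y+o(1))$ uniformly. By (16), (18), and (20), the discrete states for $\tilde u$ satisfy

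$$g(t_k,x_k)\le(1-\theta)g(t_k,x_*(t_k))-\theta\eta/2+\beta h^2$$

for small $h$, with $\beta$ independent of $\kappa_1$. For large $\kappa_1$ the right side is negative. Thus $\tilde u$ satisfies (17) with $\kappa=0$, and its discrete cost is again at most $J(u_*)+O(h^2)$.

In either case a minimizer $u_h$ over $\mathcal U_h$ exists by compactness, and $J(u_h)\le J(u_*)+\beta h^2$ by (16). Since $u_h$ is constant on each mesh interval, $g(t,x[u_h](t))$ has a uniformly bounded second derivative there. It therefore differs from its piecewise linear interpolant by at most $\beta h^2$. The distance to $K$ is a convex function, so (16) and (17) imply that $V(u_h)\le\beta h^2$. Now (15) gives

$$\|u_h-u_*\|_{L^2}\le\beta h,\qquad J(u_h)\ge J(u_*)-\beta h^2 .$$

The estimates for the cost and the states follow from (16) and Gronwall's inequality. Finally, $u_h-\bar u$ is piecewise constant, so

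$$\|u_h-\bar u\|_{L^\infty}\le h^{-1/2}\|u_h-\bar u\|_{L^2}\le\beta\sqrt h .$$

With (19), this gives the uniform estimate. In particular, the restriction $\|u-u_*\|_{L^\infty}\le\delta$ is inactive at $u_h$ for small $h$, and $u_h$ is a local minimizer. □

Unless $u_*$ is constant, the $L^2$ rate cannot be improved. Indeed, $\bar u$ is the best piecewise constant approximation in $L^2$, and $h^{-1}\|\bar u-u_*\|_{L^2}\to\|\dot u_*\|_{L^2}/\sqrt{12}$. This limit is elementary for smooth functions and extends to $H^1$ by density.

## 5. Tightness

We first show that every $H^1$ curve arises from a problem covered by Lemma 2. The problem below is a semi-infinite quadratic program in minimax form, and the parameter moves only the right sides of its constraints.

**Theorem 4.** *For each $y\in H^1((0,1);\mathbf R^n)$, there exist continuous real functions $b$ and $w$ such that, for every $t\in[0,1]$, $y(t)$ is the unique minimizer of*

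$$\tfrac12\|z\|^2+\max_{0\le s\le1}\{b(s)+t\,w(s)-y(s)^{\mathsf T}z\}.$$

*This problem satisfies the assumptions of Lemma 2 and Theorem 1 with $\alpha=1/2$, $L=0$, and $W=\max|w|$.*

*Proof.* Let $M(r)$ be the supremum of the averages of $\|\dot y\|$ over the subintervals of $[0,1]$ that contain $r$. By the Hardy-Littlewood maximal theorem, $M\in L^2$. Define $w(t)=\int_0^tM^2$ and $v(t)=\int_0^tw$. Between $s$ and $t$ we have $M\ge\|y(t)-y(s)\|/|t-s|$, and therefore

$$v(t)-v(s)-w(s)(t-s)=\int_s^t(t-r)M(r)^2dr\ge\tfrac12\|y(t)-y(s)\|^2. \tag{21}$$

With $b(s)=v(s)-sw(s)+\frac12\|y(s)\|^2$, the objective is the maximum over $s$ of

$$S(z,s,t)=\tfrac12\|z-y(s)\|^2+v(s)+w(s)(t-s).$$

By (21), $S(y(t),s,t)\le v(t)=S(y(t),t,t)=S(z,t,t)-\frac12\|z-y(t)\|^2$. This is (7), with $s=t$ as the multiplier, and it implies that $y(t)$ is the unique minimizer. □

The exponent 2 remains optimal for infinitely differentiable data and only one or two constraints.

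**Theorem 5.** *(a) There is a quadratic program with two variables, two constraints, identity Hessian, and $C^\infty$ dependence on $t\in[0,1]$, which satisfies the MFCQ and whose solution has $\dot z\notin L^r$ for every $r>2$.*

*(b) There is a linear-quadratic problem of the form (14), with $C^\infty$ data and one state constraint, which satisfies (11), (15), and the Slater condition, and for which $\dot u_*\notin L^r$ for every $r>2$.*

*(c) For the problem in (b), the solutions $u_h$ of the Euler discretization satisfy*

$$\limsup_{h\to0}h^{-\theta}\|u_h-u_*\|_{L^2}=\infty\quad\text{for every }\theta>1/2 .$$

*Proof.* For $k\ge2$, let $I_k=[1-2^{-k},1-2^{-k-1}]$, with midpoint $s_k$. Fix a smooth $\chi$ with $0\le\chi\le1$, with support in $(-1,1)$, and with $\chi=1$ on $[-\frac12,\frac12]$. Define

$$\chi_k(t)=\chi(2^{k+2}(t-s_k)),\quad\epsilon_k=2^{-k^3},\quad\omega_k=2^{-k^2},\quad\ell_k=2^{-k}\epsilon_k^2/\omega_k,\quad a=\sum_k\epsilon_k\chi_k .$$

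The function $a$ is $C^\infty$. Since $\ell_k\le2^{-k-4}$, we have $\chi_k=1$ on $J_k=[s_k,s_k+\ell_k]$. For every $r>2$,

$$\ell_k(\omega_k/\epsilon_k)^r=2^{-k}\omega_k^{r-1}\epsilon_k^{2-r}\to\infty. \tag{22}$$

(a) Let $\zeta(t)=\sum_k\omega_k\chi_k(t)(t-s_k)$, which is also $C^\infty$, and consider

$$\text{minimize}\quad\tfrac12\|z\|^2+z_2\quad\text{subject to}\quad z_2\ge0,\quad a(t)z_1+z_2\ge\zeta(t).$$

The direction $(0,1)$ verifies the MFCQ. On $J_k$ we have $0\le\zeta\le a^2$, so the solution is $(\zeta/a,0)$, with multipliers $1-\zeta/a^2$ and $\zeta/a^2$. Thus $\dot z_1=\omega_k/\epsilon_k$ on $J_k$, and (22) applies.

(b) Let $q$ be the continuous function with $q(0)=1/2$ that increases linearly by $2^{-k}$ on each $J_k$ and is constant on the complementary intervals. Then $q(1)=1$. Put $u_*=aq$ and $y_*(t)=\int_0^ta^2q$, and note that

$$0\le y_*(1)-y_*(t)\le\epsilon_k^2\quad\text{for }t\in I_k. \tag{23}$$

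Let $q_k$ be the affine function that agrees with $q$ on $J_k$, and define $b_k(t)=y_*(s_k)+\int_{s_k}^ta^2q_k$ on $I_k$. Within $I_k$, we have $q_k\le q$ to the left of $J_k$ and $q_k\ge q$ to the right. Hence $b_k\ge y_*$ on $I_k$, with equality on $J_k$. Set

$$b=y_*(1)+\sum_k\chi_k\,(b_k-y_*(1)).$$

Then $b\ge y_*$ on $[0,1]$, with equality on each $J_k$ and at $t=1$. On $I_k$ we have $a^2q_k=\chi_k^2(\epsilon_k^2q(s_k)+\omega_k(t-s_k))$. Together with (23), this shows that the $j$-th derivative of the $k$-th term of $b$ is $O(2^{jk}\omega_k)$, so $b$ is $C^\infty$. If $a$ vanishes on $[0,t]$, then $b(t)=y_*(1)>0=y_*(t)$. Otherwise $b(t)\ge y_*(t)>0$.

The problem is

$$\text{minimize}\quad\tfrac12\int_0^1u^2dt-x(1)\quad\text{subject to}\quad\dot x=a(t)u-t,\quad x(0)=0,\quad x(t)+\tfrac12t^2\le b(t).$$

Here $x(t)+t^2/2=\int_0^tau$, so $u_*$ is feasible. Take $m=dq$, $\nu=1$, and $\psi=-q$, with costate 1 for the integral cost. Then (10) and (11) hold, and Fubini's theorem gives

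$$J(u)+\int_0^1\big(x[u]+\tfrac12t^2-b\big)\,dq=J(u_*)+\tfrac12\|u-u_*\|_{L^2}^2 .$$

This implies (15). For $v=u_*-1$, the left side of (18) is $y_*(t)-b(t)-\int_0^ta$, which is continuous and negative on $[0,1]$. Finally, $\dot u_*=\omega_k/\epsilon_k$ on $J_k$, and (22) applies.

(c) Put $y_j=h\sum_{i<j}a(t_i)u_i$. The Euler states satisfy $x_j+t_j^2/2=y_j+ht_j/2$. Up to a constant in the cost, the discrete problem is therefore

$$\text{minimize}\quad\frac h2\sum_{j<N}u_j^2-y_N\quad\text{subject to}\quad y_j+\tfrac12ht_j\le b(t_j),\quad0\le j\le N.$$

Since $b>0$, it is feasible for small $h$. Its unique solution is

$$u_j=a(t_j)\Big(1-\sum_{i>j}\lambda_i\Big), \tag{24}$$

where $\lambda_i$ is the multiplier for the constraint at $t_i$.

Take $h=2^{k+4}\epsilon_k^2$ with $k$ large, and suppose first that $\|u_h-u_*\|_{L^2}\le\epsilon_k$. For $t_j\in I_k$, both $a$ and $u_*$ lie between $0$ and $\epsilon_k$ on $[t_j,1]$. Hence $|y_N-y_j|\le\epsilon_k\int_{t_j}^1|u_h|\le2\epsilon_k^2$. The constraint at $t_N=1$, the bound $1-t_j\ge2^{-k-1}$, and (23) now give

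$$y_j+\tfrac12ht_j\le y_*(1)+2\epsilon_k^2-\tfrac12h(1-t_j)\le y_*(1)-2\epsilon_k^2<b(t_j).$$

Thus no constraint in $I_k$ is active. By (24), $u_h$ is constant between the mesh points $s_k\pm2^{-k-3}$. In this interval, $u_*$ takes two values that differ by $2^{-k}\epsilon_k$, each on a set of length at least $2^{-k-4}$. Consequently,

$$\|u_h-u_*\|_{L^2}\ge2^{-k-1}\epsilon_k\,2^{-(k+4)/2}=2^{-2k-5}\sqrt h .$$

The same bound holds trivially if $\|u_h-u_*\|_{L^2}>\epsilon_k$. Since $h=2^{k+4-2k^3}$, assertion (c) follows. □

For this problem, Theorem 3 shows that the error becomes $O(h)$ when Euler's method is replaced by the midpoint rule, with the same controls and the same constraints at the mesh points.

Two short examples show the role of the assumptions in Section 2. Some condition on the multipliers is needed, since the minimizer of $(z+1)^2$ subject to $z^2\le t$ is $-\sqrt t$ for $0\le t\le1$, which is not in $H^1$. Also, (4) cannot be replaced by the second-order condition of [15], even if that condition is imposed at every point of the path. To see this, consider

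$$\text{minimize}\quad(z_1-t)^2+\exp(-1/t^2)\,\big(z_2-t\sin(1/t)\big)^2\quad\text{subject to}\quad-z_1\le z_2\le z_1$$

for $0\le t\le1$, with the second term equal to zero at $t=0$. The data are $C^\infty$ and the multipliers vanish. The Hessian is positive definite for $t>0$, and it is positive on the nonzero feasible directions at $t=0$. Yet the solution path $(t,t\sin(1/t))$ has infinite length.
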